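# Limits on the scaling factor in the discrete Farkas' Lemma over ordered domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Farkas' Lemma of Bartl and Dubey represents a multiple $r\gamma$ of a mapping into a linearly ordered module $V$. If $V$ has torsion, the factor $r$ destroys information. Over any linearly ordered integral domain, we determine which factors suffice for all data when the multipliers may lie in an ordered extension of $rV$. For the ring $\mathbb Z[S]\subseteq\mathbb Z[t]$ of a numerical semigroup, with $t$ infinitesimal, they are exactly those whose order at $t=0$ exceeds the Frobenius number of $S$. For every other positive factor, deciding whether such multipliers exist is NP-hard, even when the Farkas condition holds. It is $\exists\mathbb R$-hard if $S$ needs three or more generators. We also give a system of fixed size in which such multipliers exist iff an integer coefficient is not a square.

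*Keywords:* Farkas' Lemma; Linearly ordered modules; Torsion; Frobenius number; Computational complexity

## 1. Introduction

Bartl [2] extended Farkas' Lemma to mappings with values in a linearly ordered vector space. Bartl and Dubey [4] passed to a linearly ordered module $V$ over a linearly ordered commutative ring $R$. Their multipliers represent the given mapping $\gamma$ only after it has been scaled by some positive $r\in R$. We study how far this scaling can be avoided.

To see what is at stake, take first $R=V=\mathbb Z$. The conclusion of [4] is then $\boldsymbol A^T\boldsymbol u=r\boldsymbol c$ with an integer vector $\boldsymbol u\ge \boldsymbol 0$. Here $r$ is just a common denominator, and it disappears if the multipliers may lie in $\mathbb Q$. Now let $V$ consist of truncated expansions in a small parameter $t$. A factor of order $k$ in $t$ erases the last $k$ orders of the expansion. The multipliers then say nothing about those orders, and they no longer certify the Farkas condition. We ask how much must be lost if the multipliers may again be sought in a larger ordered module.

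Theorem 1 answers this for every linearly ordered integral domain. Nothing need be lost over $\mathbb Z[t]$. Over $\mathbb Z[S]$, the unavoidable order of $r$ is exactly the Frobenius number of $S$ plus one. Over $\mathbb Z[X,Y]$ with a degree ordering, no fixed factor suffices.

One might hope to lose less by strengthening the Farkas condition. Theorem 2 shows that, over $\mathbb Z[t^3,t^4,t^5]$, the existence of multipliers for $r=1$ can depend on whether an integer is a square. Theorem 3 shows that, over $\mathbb Z[S]$ and $\mathbb Z[X,Y]$, every factor that does not always suffice leads to an NP-hard problem.

## 2. Notation

Throughout, $R$ is a *linearly ordered domain*: a linearly ordered commutative and associative ring with $1\neq0$ and without zero divisors. (The associative rings admitted in [4] have no zero divisors, by [4, Remark 1].) Its ordered field of fractions is $K$. Modules are unital, and $0\in\mathbb N$.

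A *linearly ordered module* is an $R$-module with a translation-invariant linear order $\preceq$ such that $a\ge0$ and $u\succeq0$ imply $au\succeq0$. The product of two positive elements may be zero. However, $a\geq 0$ and $au\succ0$ imply $u\succ0$, and

$$0\le a\le b\ \text{ and }\ bu=0\quad\Longrightarrow\quad au=0. \tag{1}$$

An *extension* of such a module is a linearly ordered module containing it as an ordered submodule. If $J$ is a convex ideal, then $R/J$ is a linearly ordered module.

Let $V$ be a linearly ordered module and $W$ a module. Let $\alpha_1,\dots,\alpha_m\colon W\to R$ and $\gamma\colon W\to V$ be linear, and let $r\in R$ be positive. We consider the identity

$$r\gamma x=(\alpha_1x)u_1+\dots+(\alpha_mx)u_m\qquad\text{for all }x\in W \tag{2}$$

and three statements:

- **(A)** For all $x\in W$, if $\alpha_1x,\dots,\alpha_mx\le0$, then $\gamma x\preceq0$.
- **(B$_r$)** Identity (2) holds with non-negative $u_1,\dots,u_m\in V$.
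- **(C$_r$)** Identity (2) holds with non-negative $u_1,\dots,u_m$ in some extension of $rV$.

By [4, Lemma 1], (A) implies (B$_r$) for some $r$ depending on the data. We call $r$ *universal* iff (A) implies (C$_r$) for all $V$, $W$, $m$, $\alpha_i$ and $\gamma$.

Our examples use two kinds of rings. A *numerical semigroup* is a submonoid $S\subseteq\mathbb N$ with finite complement. Its *Frobenius number* $F(S)$ is the largest integer outside $S$. The ring $\mathbb Z[S]$ is spanned by the powers $t^s$ with $s\in S$. A non-zero polynomial $f$ has the sign of its lowest term, whose exponent is denoted $\operatorname{ord}f$.

In $\mathbb Z[X,Y]$, we list the monomials as $1,X,Y,X^2,XY,Y^2,X^3,\dots$. A non-zero polynomial has the sign of its lowest term, meaning its first term in this list.

## 3. The universal factors

A *common denominator* of $\rho_1,\dots,\rho_k\in K$ is an element $s\in R$ with $s\rho_1,\dots,s\rho_k\in R$.

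**Theorem 1.** *For a positive element $r$ of a linearly ordered domain $R$, the following are equivalent.*

(i) *The factor $r$ is universal.*

(ii) *Statement (A) implies (C$_r$) whenever $V$ is cyclic and $W$ is free of finite rank.*

(iii) *Any finitely many elements of $K$ between $0$ and $1$ have a common denominator $s\ge r$.*

**Remark 1.** Statement (B$_r$) implies (C$_r$), so every counterexample to (C$_r$) is one to (B$_r$). Without extensions, no single factor serves all data unless $R$ is a field. Indeed, for $V=W=R$, $\gamma x=x$ and $\alpha_1x=arx$ with $a>0$, statement (B$_r$) makes $a$ invertible.

**Remark 2.** Statement (C$_1$) always implies (A). If $V$ is torsion-free, then (B$_r$) implies (C$_1$), with the multipliers $u_i/r\in K\otimes_RV$. All obstacles below are therefore caused by torsion.

**Proof.** Clearly (i) implies (ii).

Assume (ii), and let $\rho_j=a_j/b$ with $0\le a_j\le b$ and $b>0$, for $j=1,\dots,k$. The common denominators of these fractions form an ideal $I$. Let $J$ be the convex ideal of all $a\in R$ with $|a|\le s$ for some $s\in I$. Take $V=R/J$, $W=R^{k+1}$ and $\gamma x=x_0+J$, together with the $2k$ forms

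$$\pm(a_jx_0+bx_j),\qquad j=1,\dots,k. \tag{3}$$

If all of them are non-positive, then $x_0\in I$ and $\gamma x=0$. Thus (A) holds. Subtracting the multipliers of opposite forms in (C$_r$), we get elements $w_j$ with

$$r+J=\sum_ja_jw_j,\qquad bw_1=\dots=bw_k=0.$$

By (1), the sum is zero. Hence $r\in J$, which proves (iii).

Now assume (iii) and (A). Let $O$ be the ring of all $\rho\in K$ with $|\rho|\le a$ for some positive $a\in R$. Applying (iii) to the fractions $|\rho|/a$, we see that every finite subset of $O$ has a common denominator $s\ge r$.

Let $M$ be the free $O$-module on symbols $\varepsilon_1,\dots,\varepsilon_m$ and $[v]$, $v\in V$. Let $M_0$ be the $R$-span of the symbols $[v]$, and let $\pi\colon M_0\to V$ be the $R$-linear mapping with $\pi[v]=v$. Put

$$P=\{p\in M_0: r\pi p\succeq0\},\qquad P_+=\{p\in M_0:r\pi p\succ0\},$$

$$g_x=\sum_i(\alpha_ix)\varepsilon_i-[\gamma x]\qquad(x\in W).$$

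A *cone* is a subset of $M$ closed under non-negative $O$-linear combinations. Let $Q_0$ be the cone generated by $P$, the $\varepsilon_i$ and all $\pm g_x$.

We claim that $Q_0$ does not meet $-P_+$. Otherwise there is a relation

$$p_0+\sum_j\rho_jp_j+\sum_i\sigma_i\varepsilon_i+\sum_l\tau_lg_{x_l}=0$$

with coefficients in $O$, where $p_0\in P_+$, $p_j\in P$ and $\rho_j,\sigma_i\ge0$. Multiply it by a common denominator $s\ge r$ of the coefficients, and put $x=\sum_l(s\tau_l)x_l$. The coefficient of $\varepsilon_i$ gives $\alpha_ix=-s\sigma_i\le0$. The remaining part is a relation in $M_0$, so $\pi$ and (A) give

$$s\pi p_0+\sum_j(s\rho_j)\pi p_j=\gamma x\preceq0. \tag{4}$$

Let $w$ be the sum of those $\pi p_j$ that are negative. Since $p_j\in P$, we have $rw=0$. Choose a positive $a\in R$ above all $\rho_j$, and put $v=\pi p_0+aw$. Then $rv\succ0$, so $v\succ0$ and $sv\succeq rv\succ0$. But the left-hand side of (4) is at least $sv$. This proves the claim.

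By Zorn's Lemma, there is a maximal cone $Q\supseteq Q_0$ disjoint from $-P_+$. Suppose that neither $z$ nor $-z$ belongs to $Q$. Maximality yields

$$p+q+\rho z=0,\qquad p'+q'-\rho'z=0$$

with $p,p'\in P_+$, $q,q'\in Q$ and positive $\rho,\rho'\in O$. By symmetry, let $\rho\le\rho'$. Then $\rho/\rho'\in O$, and $-p=q+(\rho/\rho')(p'+q')\in Q$, a contradiction.

Consequently, $Q$ orders $U=M/(Q\cap-Q)$ linearly. The class of any $p\in M_0$ has the same sign as $r\pi p$. Sending $r\pi p$ to this class therefore embeds $rV$ in $U$. The classes $u_i$ of the $\varepsilon_i$ are non-negative, and (2) holds because the class of every $g_x$ is zero. ∎

**Corollary 1.**

(a) *The factor $1$ is universal iff, whenever $0\le a\le b$ in $R$, some $s\ge1$ satisfies $sa\in bR$.*

(b) *In $\mathbb Z[S]$, a positive $r$ is universal iff $\operatorname{ord}r>F(S)$.*

(c) *In $\mathbb Z[X,Y]$, ordered as in Section 2, no factor is universal.*

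**Proof.** (a) A product of denominators that are at least $1$ is a common denominator that is at least $1$.

(b) Write $F=F(S)$. Finitely many elements of $K=\mathbb Q(t)$ between $0$ and $1$ can be written as $f_j/g$ with $f_j,g\in\mathbb Z[t]$ and $g(0)>0$. Every integer polynomial of order greater than $F$ lies in $\mathbb Z[S]$. So if $\operatorname{ord}r>F$, then $2gr\ge r$ is a common denominator.

Suppose instead that $\operatorname{ord}r\le F$, and let $s\neq0$ be a common denominator of $t,\dots,t^F$. If $j=\operatorname{ord}s\le F$, then $st^{F-j}\in\mathbb Z[S]$ has order $F$, which is impossible. Hence $\operatorname{ord}s>F$, and $s<r$.

(c) Every denominator of $(Y/X)^k$ is divisible by $X^k$. It is thus less than $r$ once $k>\deg r$. ∎

## 4. An arithmetic example

Where (A) does not guarantee multipliers, one may look for a better linear condition. The next example rules this out, in the sense of Remark 3.

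**Theorem 2.** *Let $R=\mathbb Z[t^3,t^4,t^5]$, let $V=\mathbb Z$ with $f\in R$ acting as $f(0)$, and let $D$ be a positive integer. On $W=R^6$, take $\gamma x=x_6(0)$ and the eight forms*

$$\pm(t^4x_1+t^5x_3+t^6x_5),\qquad \pm(t^4x_2+t^5x_4+t^6x_6),$$

$$\pm(t^3x_1+Dt^4x_4+t^5x_5),\qquad \pm(t^3x_2+t^4x_3+t^5x_6).$$

*Then (A) holds for every $D$, whereas (C$_1$) holds iff $D$ is not a perfect square.*

**Remark 3.** Consider a finite system of strict and non-strict linear inequalities over $\mathbb Q(t)$ whose coefficients are polynomials in $D$. By Fourier–Motzkin elimination, its solvability depends only on the signs of finitely many polynomials in $D$. These signs are constant for large integers $D$. Hence no finite Boolean combination of such solvability conditions is equivalent to (C$_1$).

**Proof.** The coefficient of $t^6$ in $t^4x_2+t^5x_4+t^6x_6$ is $x_6(0)$, which gives (A).

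Let $c$ be the positive generator of $V$. Statement (C$_1$) says that the equations

$$\begin{aligned}
t^4p&=t^3p', & t^5p&=t^4q', & t^6p&=t^5p',\\
t^4q&=t^3q', & t^5q&=Dt^4p', & t^6q&=t^5q'+c
\end{aligned} \tag{5}$$

have a solution in an extension of $V$.

Suppose that $D=k^2$ with an integer $k>0$, and that a solution exists. Then $w=q-kp$ and $w'=q'-kp'$ satisfy

$$t^4w=t^3w',\qquad t^5w=-kt^4w',\qquad t^6w=t^5w'+c.$$

If $t^4w'\succ0$, then $t^4w=t^3w'\succ0$. So $w\succ0$ and $t^5w\succeq0$, contrary to the second equation. The case $t^4w'\prec0$ is symmetric. Thus $t^4w'=t^5w=0$. By (1), also $t^5w'=t^6w=0$, and so $c=0$, a contradiction.

Now let $D$ be a non-square. Take copies $G_\ell$ of the ordered group $\mathbb Z[\sqrt D]\subseteq\mathbb R$, and order

$$U=G_6\oplus G_5\oplus G_3\oplus G_2\oplus G_1\oplus G_0\oplus\mathbb Zc$$

lexicographically from the left. For $s\ge3$, let $t^s$ annihilate $c$ and every $G_\ell$ with $\ell<s$. For $\ell\ge s$, let it map $G_\ell$ identically onto $G_{\ell-s}$, with two exceptions:

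- On $G_6$, the element $t^5$ acts as multiplication by $\sqrt D$, with values in $G_1$.
- On $G_5$, it sends $i+j\sqrt D$ to $(i+j\sqrt D)-jc\in G_0\oplus\mathbb Zc$.

The second rule is well defined because $\sqrt D$ is irrational.

The only non-zero composition of two of these mappings is $t^3t^3$. It equals $t^6$, and $t^s$ acts as zero for $s\ge7$. So $U$ is an $R$-module.

Let $f>0$ have order $s$, and let $u\succ0$ have its leading component in $G_\ell$. If $s>\ell$, then $fu=0$. Otherwise $fu$ has a positive leading component in $G_{\ell-s}$. Also $fc=f(0)c\succeq0$. Thus $U$ is an extension of $V$.

Finally, $p=1$ and $q=\sqrt D$ in $G_6$, with $p'=1$ and $q'=\sqrt D$ in $G_5$, solve (5). ∎

## 5. Hardness for the remaining factors

In this section, $R$ is $\mathbb Z[S]$ or $\mathbb Z[X,Y]$. For $r>0$, let $J_r$ be the convex ideal spanned by the monomials that come after the lowest term of $r$. Put $V=R/J_r$. Then $rV=\mathbb Zc$, where $c=r+J_r$ is positive and is annihilated by all non-constant monomials.

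We fix $R$ and $r$, and hence $V$. The *multiplier problem* is to decide (C$_r$), given the coefficients of $\alpha_1,\dots,\alpha_m,\gamma$ on a free module of finite rank. Integers are written in binary. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to the existential theory of the reals.

**Theorem 3.** *The multiplier problem is NP-hard*

- *for $R=\mathbb Z[S]$ and every positive $r$ with $\operatorname{ord}r\le F(S)$, and*
- *for $R=\mathbb Z[X,Y]$ and every positive $r$.*

*In the first case, it is $\exists\mathbb R$-hard if $S$ has at least three minimal generators. All these assertions hold already for instances satisfying (A).*

**Remark 4.** Unless $\mathrm{NP}=\mathrm{coNP}$, the absence of multipliers in these cases has no certificate of polynomial size that can be checked in polynomial time. By Corollary 1, this applies to every non-universal factor of these rings. For example, (A) and (C$_1$) are equivalent over $\mathbb Z[t]$, while (C$_1$) is NP-hard over $\mathbb Z[t^2,t^3]$, even with $V=\mathbb Z$.

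We need four lemmas. The idea is that multiplication by a monomial preserves ratios, while a closed chain of multiplications and divisions can rescale by an arbitrary positive real number. Linear equations can therefore express products of real unknowns.

A *system* is a finite set of homogeneous $R$-linear equations and non-strict inequalities in some unknowns and in $c$. It is *solvable* iff it has a solution in an extension of $\mathbb Zc$.

**Lemma 1.** *Let $r$ be non-universal. From a system, one can compute in polynomial time an instance that satisfies (A), and that satisfies (C$_r$) iff the system is solvable.*

**Proof.** The proof of Corollary 1 provides fixed fractions $a_1/b,\dots,a_k/b$, with $0\le a_j\le b$, whose common denominators all lie in $J_r$. Replace $c$ by a new unknown $z$, and add the equations

$$z+\sum_ja_jw_j=c,\qquad bw_1=0,\ \dots,\ bw_k=0$$

in further new unknowns $w_j$. Number these equations $0,1,\dots,k$. By (1), they force $z=c$, so solvability is unchanged.

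Introduce slack variables, and write each free unknown as a difference of two non-negative ones. The system becomes

$$\sum_iA_{0i}u_i=c,\qquad \sum_iA_{li}u_i=0\quad(l\ge1),\qquad u_i\succeq0.$$

Its solvability is (C$_r$) for $\alpha_ix=\sum_lA_{li}x_l$ and $\gamma x=x_0+J_r$. The forms belonging to the two parts of the $w_j$ are those in (3). If they are non-positive, then $x_0\in J_r$. Hence (A) holds. ∎

For elements $v\succ0$ and $w$ of a linearly ordered module, define the ratio

$$[w:v]=\sup\{p/q:\ p,q\in\mathbb Z,\ q>0,\ pv\preceq qw\}\in[-\infty,\infty].$$

As in Hölder's theorem [6], the mapping $w\mapsto[w:v]$ is additive and order-preserving on the subgroup where it is finite, and $[v:v]=1$. Applying it to inequalities $pv'\preceq qw\preceq p'v'$ gives

$$[w:v]=[w:v']\,[v':v] \tag{6}$$

whenever $v'\succ0$ and both ratios on the right are finite.

**Lemma 2.** *If $a>0$ and $av\succ0$, then $[aw:av]=[w:v]$.*

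**Proof.** If $pv\preceq qw$, then $p(av)\preceq q(aw)$, so $[aw:av]\ge p/q$. If $pv\succ qw$, then $p(av)\succeq q(aw)$, so $[aw:av]\le p/q$. ∎

Now let $S\ne\mathbb N$. Let $n_1<n_2<n_3$ be its smallest minimal generators, with $n_3=\infty$ if there are only two. Put

$$g=\gcd(n_1,n_2),\qquad d=n_1/g,\qquad L=\operatorname{lcm}(n_1,n_2).$$

Since $n_1\nmid n_2$, we have $d\ge2$ and $L>n_1+n_2$. Define the set of *levels*

$$\Lambda=\{\ell\in\mathbb N:\ \ell<n_1+n_3,\ \text{ and }\ \ell<L\text{ if }g\mid\ell\}.$$

It is finite, because $g=1$ when $n_3=\infty$. It contains all natural numbers below $n_1+n_2$.

If $\ell\in\Lambda$, $s\in S$ and $s\le\ell$, then $\ell-s\in\Lambda$. Indeed, subtracting $n_1$ or $n_2$ preserves the residue modulo $g$, and subtracting any other minimal generator leaves less than $n_1$.

Let $E$ be a linearly ordered abelian group with order automorphisms $\sigma$ and $\delta$. Put $U=\bigoplus_{\ell\in\Lambda}E_\ell$, where each $E_\ell$ is a copy of $E$. A non-zero element has the sign of its non-zero component of highest level. For $s\in S$, let $t^s$ annihilate $E_\ell$ if $s>\ell$. Otherwise let it map $E_\ell$ onto $E_{\ell-s}$ by

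$$\theta(s,\ell)=\begin{cases}\sigma^j&\text{if }g\mid\ell\text{ and }s=in_1+jn_2\text{ with }i,j\in\mathbb N,\\ \delta&\text{if }s=\ell=n_3,\\ \mathrm{id}&\text{otherwise.}\end{cases}$$

In the first case $j$ is unique, since $s\le\ell<L$.

A *walk* is a sequence of levels with steps $\pm n_1$, $\pm n_2$ or $\pm n_3$. Its *transport* is the automorphism of $E$ obtained by composing, in order, the mappings $\theta$ for descending steps and their inverses for ascending steps.

**Lemma 3.** *The group $U$ is a linearly ordered $\mathbb Z[S]$-module. There is a walk $Z_1$ from $0$ to $0$ with transport $\sigma^d$. If $n_3<\infty$, there is also a walk $Z_2$ from $0$ to $0$ whose transport, for any given $\sigma$, can be made any order automorphism of $E$ by the choice of $\delta$. The walks depend only on $S$.*

**Proof.** We check that $t^st^{s'}=t^{s+s'}$ on $E_\ell$ for positive $s,s'\in S$. Both sides vanish if $s+s'>\ell$. Otherwise $s,s'\le\ell-n_1<n_3$, so $s$ and $s'$ are non-negative integer combinations of $n_1$ and $n_2$. If $g\mid\ell$, the three mappings are powers of $\sigma$ whose exponents add. If $g\nmid\ell$, all three are identities.

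Let $f>0$ have order $s$, and let $u\succ0$ have highest level $\ell$. Then $fu=0$ if $s>\ell$. Otherwise $fu$ has a positive leading component at level $\ell-s$. So $U$ is a linearly ordered module.

Starting at a level below $n_1$, ascend by $n_2$ and then descend by $n_1$ as often as possible. Such a *round* stays in $\Lambda$ and adds $n_2$ modulo $n_1$. Thus $d$ rounds lead from $0$ to $0$, with transport $\sigma^{-d}$. Let $Z_1$ be the reverse walk.

From any level, steps $-n_1$ lead below $n_1$. Using rounds, we can therefore join any two levels congruent modulo $g$ by steps $\pm n_1,\pm n_2$. The transport of such a walk is a power of $\sigma$.

Let $n_3<\infty$. Then $n_3$ and $n_3+g$ are levels. Indeed, $g<n_1$; and if $g\mid n_3$, the classical formula for the Frobenius number of two coprime generators gives $n_3\le L-n_1-n_2$.

Let $Z_2$ ascend from $0$ to $n_3$ in one step, pass to $n_3+g$ by steps $\pm n_1,\pm n_2$, descend to $g$ in one step, and return to $0$ by steps $\pm n_1,\pm n_2$. Its transport is $\sigma^k\delta^{-1}$ for a fixed integer $k$. This equals a prescribed automorphism $H$ when $\delta=H^{-1}\sigma^k$. ∎

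A *product problem* asks whether there are real numbers $\xi_1,\dots,\xi_n$ satisfying given integer linear inequalities and $N\ge1$ equations of the form $\xi_i\xi_j=\xi_k$. We require that the inequalities include upper and lower bounds on every unknown, and that they force the first factor of each product to be positive.

**Lemma 4.** *Product problems are $\exists\mathbb R$-hard. Those with $N=1$ are NP-hard.*

**Proof.** By [1, Theorem 7], it is $\exists\mathbb R$-complete to decide whether equations of the forms $\xi=1$, $\xi+\eta=\zeta$ and $\xi\eta=1$ have a solution with all unknowns in $[1/2,2]$. This gives the first assertion.

For the second, we use the device of Pardalos and Vavasis [9] and Matsui [8]. Start with a subset-sum equation in $\xi_1,\dots,\xi_p\in\{0,1\}$, where $\xi_p$ is a dummy variable fixed at $1$. Relax it to $0\le\xi_i\le1$, and add

$$\max(0,\xi_i+\xi_j-1)\le\eta_{ij}\le\min(\xi_i,\xi_j)\qquad(i<j),$$

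$$\lambda=\sum_i6^i\xi_i,\qquad \mu=\sum_i36^i\xi_i+2\sum_{i<j}6^{i+j}\eta_{ij},\qquad \lambda\lambda=\mu.$$

Here $\lambda>0$, and the implied bounds on the new unknowns can be added. A binary solution extends by $\eta_{ij}=\xi_i\xi_j$.

Conversely, given a real solution, put $\beta_j=\min(\xi_j,1-\xi_j)$. The interval prescribed for $\eta_{ij}$ contains $\xi_i\xi_j$ and has length at most $\beta_j$. Also $\xi_j(1-\xi_j)\ge\beta_j/2$ and $\sum_{i<j}6^i<6^j/5$. Hence

$$0=\mu-\lambda^2=\sum_j36^j\xi_j(1-\xi_j)+2\sum_{i<j}6^{i+j}(\eta_{ij}-\xi_i\xi_j)\ \ge\ \Bigl(\frac12-\frac25\Bigr)\sum_j36^j\beta_j.$$

So every $\xi_j$ is binary. ∎

**Proof of Theorem 3.** By Lemmas 1 and 4, it suffices to turn product problems into equivalent systems in polynomial time. Let first $R=\mathbb Z[S]$. Note that $S\neq\mathbb N$, because $F(S)\ge\operatorname{ord}r\ge0$.

Let $Z$ be a walk with $h$ steps from $0$ to $0$. Let $\boldsymbol e$ and $\boldsymbol f$ be tuples of unknowns of equal length, indexed from $0$. We write $\boldsymbol e\xrightarrow{Z}\boldsymbol f$ for the following constraints on tuples $\boldsymbol v^0=\boldsymbol e,\boldsymbol v^1,\dots,\boldsymbol v^h=\boldsymbol f$, the intermediate ones being new unknowns:

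- $\boldsymbol v^k=t^s\boldsymbol v^{k-1}$ if step $k$ descends by $s$;
- $t^s\boldsymbol v^k=\boldsymbol v^{k-1}$ if step $k$ ascends by $s$;
- $v^k_0\succeq c$ for $k=0,\dots,h$.

By Lemma 2, these constraints imply, in every extension of $\mathbb Zc$,

$$[e_i:e_0]=[f_i:f_0]\quad\text{for all }i. \tag{7}$$

*The system.* Given a product problem, take tuples $\boldsymbol e^l=(e^l_0,\dots,e^l_n)$ for $l=1,\dots,N$. For each inequality $\sum_i\kappa_i\xi_i\le\kappa_0$, impose $\sum_i\kappa_ie^1_i\preceq\kappa_0e^1_0$. For $l<N$, impose $\boldsymbol e^l\xrightarrow{Z_1}\boldsymbol e^{l+1}$. If the $l$-th product is $\xi_i\xi_j=\xi_k$, impose

$$(e^l_0,e^l_j)\xrightarrow{Z}(e^l_i,e^l_k). \tag{8}$$

Here $Z=Z_1$ if $N=1$. If $N>1$, which we allow only when $n_3<\infty$, then $Z=Z_2$. The walks are fixed, so the construction takes polynomial time.

*From the system to real numbers.* Suppose the system is solvable. By (7), the ratios $\xi_i=[e^l_i:e^l_0]$ do not depend on $l$. They are finite because of the bounds, and they satisfy the linear inequalities. By (7) and (8), we have $[e^l_k:e^l_i]=\xi_j$. Then (6) gives $\xi_k=\xi_j\xi_i$.

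*From real numbers to the system.* Suppose $\xi_1,\dots,\xi_n$ solve the product problem. We use the module $U$ of Lemma 3, and place all $\boldsymbol e^l$ at level $0$.

If $N=1$, take $E=\mathbb R$, $\delta=\mathrm{id}$ and $\boldsymbol e^1=(1,\xi_1,\dots,\xi_n)$. Let $\sigma$ be multiplication by $\xi_i^{1/d}$, where $\xi_i$ is the first factor of the product.

If $N>1$, take $E=\mathbb R[\tau,\tau^{-1}]$, ordered by the leading coefficient. Let $\sigma$ be multiplication by $\tau$, and put $\boldsymbol e^l=\tau^{dl}(1,\xi_1,\dots,\xi_n)$. Let $H$ be the $\mathbb R$-linear mapping that multiplies $\tau^{dl}$ by the first factor of the $l$-th product, for $l=1,\dots,N$, and fixes the other powers of $\tau$. It is an order automorphism. Choose $\delta$ so that $Z_2$ has transport $H$.

In both cases the linear inequalities hold, and the right-hand tuple of every arrow is the transport of its left-hand tuple. Transporting step by step gives intermediate tuples that satisfy all equations and have $v^k_0\succ0$. Let $c$ be the least of these finitely many positive elements $v^k_0$, over all arrows. Since $c\preceq e^1_0$, it lies in $E_0$, so every non-constant monomial annihilates it. Thus $U$ is an extension of $\mathbb Zc$ containing a solution.

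*The ring $\mathbb Z[X,Y]$.* Use the system for $N=1$ and the semigroup generated by $2$ and $3$, with $X,Y$ written for $t^2,t^3$. The passage from the system to real numbers is unchanged.

For the converse, the walk $Z_1$ is $0,2,4,1,3,0$. The solution above therefore lies in the submodule $U'=E_0\oplus\dots\oplus E_4$. Let $X$ and $Y$ act on $U'$ as $t^2$ and $t^3$. Then $1,X,Y,X^2$ act as $1,t^2,t^3,t^4$, and all later monomials act as zero. Hence $U'$ is a linearly ordered $\mathbb Z[X,Y]$-module, as required. ∎

## 6. Discussion

The closest earlier work is that of Bartl and Dubey [4], continued by Bartl [3]. Their lemma supplies some factor for each instance. To our knowledge, neither the factors that serve all instances nor the complexity of the multiplier problem for modules with torsion had been determined.

Chih [5] showed that linear programming duality fails over ordered rings without zero divisors that are not division rings. Scowcroft [11] obtained analogues of Farkas' Lemma over $\mathbb Z$ and certain densely ordered rings by adding congruences. In both works the unknowns lie in the ring itself, and the obstacles vanish over an ordered field containing it. The obstacles in Theorems 1–3 persist in every ordered extension.

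Several of our tools are known. The maximal cone in Theorem 1 is the usual way of extending a partial order; see Fuchs [6] and, for modules, Ribenboim [10]. Lemma 4 is essentially contained in [1,8,9]. The modules of Sections 4 and 5 are related in spirit to an example of Henriksen and Isbell [7], in which vanishing products permit a ring ordering that is not inherited from any ordered domain.

Two questions remain. First, for $r\ne1$ one could require the multipliers to lie in an extension of $V$ rather than of $rV$. Condition (iii) of Theorem 1 is still necessary for this stronger conclusion, but we do not claim that it is sufficient. Second, Theorem 3 gives lower bounds only. We do not know whether the multiplier problem belongs to NP when $S$ has two generators.
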